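# Exact Conditions for Finite Length of Proximal Iterations with Memory for Convex Functions on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=\partial\varphi$, where $\varphi$ is a proper, lower semicontinuous, convex function on $\mathbb R^d$. We study the iteration that applies the resolvent of $A$, with step $\lambda_n$, to a convex combination of earlier iterates. The memory may be unbounded, and the two-step case is Khatibzadeh's discrete oscillator with damping. We characterize the averaging coefficients for which every bounded solution satisfies $\sum\lambda_n|Au_n|<\infty$, for all $d$, all $\varphi$ and all positive steps. We also characterize those for which every bounded solution has finite length. In both cases it is enough to test $\varphi(x)=x^2/2$ on the line. No Łojasiewicz inequality is assumed. These results extend the length estimate of Daniilidis, David, Durand-Cartagena and Lemenant (2015) to iterations that need be neither descent methods nor self-contracted.

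## 1. Introduction

We work in $\mathbb R^d$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The function $\varphi:\mathbb R^d\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, $A=\partial\varphi$, and $J_\lambda=(\mathrm{Id}+\lambda A)^{-1}$. We write $P_S$ for the projection onto a closed convex set $S$. The *length* of a sequence $\{u_n\}$ is $\sum_{n\ge1}|u_n-u_{n-1}|$.

Khatibzadeh [1] discretized the damped oscillator

$$u''(t)+\gamma u'(t)+Au(t)\ni0 \tag{1.1}$$

by central differences with time steps $h_n$, and obtained

$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big),\qquad n\ge0, \tag{1.2}$$

where $\alpha_n=(\gamma h_n-2)/(\gamma h_n+2)$ and $\lambda_{n+1}=2h_n^2/(2+\gamma h_n)$. As in [1], we treat $\alpha_n\in[0,1]$ and $\lambda_n>0$ as free parameters. Thus (1.2) averages the last two iterates, whereas the inertial method of Alvarez and Attouch [2] extrapolates them; see also [3]. For $\alpha_n$ decreasing to zero, several convergence theorems in [1] rest on the estimate

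$$\sum_{n}\lambda_n^2|Au_n|^2<\infty, \tag{1.3}$$

in which $\lambda_n|Au_n|$ is the distance moved in the $n$th resolvent step. We ask two questions. For which $\{\alpha_n\}$ can the squares in (1.3) be removed? For which $\{\alpha_n\}$ does the oscillator travel only a finite distance?

We answer both for the more general scheme

$$u_n=J_{\lambda_n}y_n,\qquad y_n=\sum_{j=-1}^{n-1}a_{nj}u_j,\qquad n\ge1, \tag{1.4}$$

where $a_{nj}\ge0$, $\sum_ja_{nj}=1$, and $u_{-1},u_0$ are arbitrary. Averaging over the whole past goes back to Mann [4], and the convergence of such schemes is studied in [5, 6].

Without memory, the answer is known. A proximal step is a projection onto a sublevel set, so a proximal sequence is *self-contracted*: $|u_j-u_k|\le|u_i-u_k|$ for $i\le j\le k$. Building on Manselli and Pucci [7], Daniilidis, David, Durand-Cartagena and Lemenant [8] deduced that its length is at most a dimensional constant times its diameter. The same approach covers gradient and proximal gradient methods [9, 10]. For multistep methods, finite length has been proved under the Kurdyka–Łojasiewicz inequality [11], which convex functions need not satisfy [12]. Finite length can fail for convex second order dynamics: Ryu [13] gives a planar example for (1.1) with $\gamma$ replaced by $3/t$.

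Memory destroys self-contractedness. For $\varphi(x)=x^2/2$, $\alpha_n=1/2$, $u_{-1}=u_0=4$ and steps $1,\frac15,\frac18$, the scheme (1.2) gives $2,\frac52,2$. The value of $\varphi$ increases, and the sequence returns to a point that it has left. To our knowledge, no length estimate for general convex $\varphi$ has been published for (1.2), even for constant $\alpha_n\in(0,1)$.

Throughout the paper, $Au_n$ denotes the element $(y_n-u_n)/\lambda_n$ of $\partial\varphi(u_n)$, and $a_{nj}=0$ for $j\ge n$. The *response* to a real sequence $t=\{t_n\}_{n\ge1}$ is defined by

$$\xi_{-1}=\xi_0=0,\qquad \xi_n=\sum_ja_{nj}\xi_j+t_n. \tag{1.5}$$

Thus $\xi_n=\sum_k\Gamma_{nk}t_k$, where $\Gamma$ is the inverse of the triangular matrix $\mathrm{Id}-(a_{nj})_{n,j\ge1}$. We have $0\le\Gamma_{nk}\le1=\Gamma_{kk}$, and we set $\Gamma_{0k}=0$. Call $t$ *admissible* if $t_n\ge0$ and $\xi_n\le1$ for all $n$, and put

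$$K=\sup_{t\text{ admissible}}\sum_nt_n,\qquad L_k=\sum_{n\ge1}|\Gamma_{nk}-\Gamma_{n-1,k}|,\qquad L=\sup_kL_k. \tag{1.6}$$

We say that the coefficients have *property* (S) if, for all $d$, $\varphi$ and $\{\lambda_n\}$, every bounded solution satisfies $\sum\lambda_n|Au_n|<\infty$. They have *property* (F) if every such solution has finite length. We prove that

$$\text{(S)}\iff K<\infty,\qquad\qquad \text{(F)}\iff K<\infty\ \text{ and }\ L<\infty .$$

For (1.2) these become explicit conditions on $\{\alpha_n\}$, and both hold under the assumptions of [1].

## 2. Main Results

The main step is a geometric estimate for finite systems of averages and projections. Its proof uses a double induction. The induction on the dimension of a subspace is in the spirit of Stepanov and Teplitskaya's treatment of self-contracted curves [14]. The other induction is on the total weight that flows through the system. The numbers $\pi_n$ below play the role of the absolute probability sequences used for products of stochastic matrices [15].

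**Definition 2.1.** A *network* consists of a finite set $T$ of positive integers, points $u_j\in\mathbb R^d$, weights $w_{jn}\ge0$ for $n\in T$ and $-1\le j<n$, and closed convex sets $S_n$ for $n\in T$. Any two of these sets are comparable by inclusion, and for each $n\in T$,

$$\pi_n:=\sum_jw_{jn}\ge\max\Big\{1,\sum_{k\in T}w_{nk}\Big\},\qquad u_n=P_{S_n}y_n,\qquad y_n:=\frac1{\pi_n}\sum_jw_{jn}u_j. \tag{2.1}$$

Here $w_{jn}=0$ for $j\ge n$. We put $g_n=y_n-u_n$.

Every subset $U\subset T$ is again a network. A pair $(j,n)$ with $j<n$ and $n\in T$ is an *edge*. Its *weight* is $w_{jn}$ and its *cost* is $w_{jn}|u_j-u_n|$. Let $\partial U$ be the set of edges with $j\notin U$ and $n\in U$. For a subspace $V$, define

$$\begin{gathered}
m(U)=\sum_{\partial U}w_{jn},\qquad F(U)=\sum_{\partial U}w_{jn}|u_j-u_n|,\qquad D(U)=\operatorname{diam}\{u_n:n\in U\},\\
\rho(U)=D(U)+F(U),\qquad G(U)=\sum_{n\in U}|g_n|,\qquad G_V(U)=\sum_{n\in U}|P_Vg_n|.
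\end{gathered} \tag{2.2}$$

All these quantities vanish for $U=\emptyset$. We call $m(U)$ the *mass* of $U$.

Put $o^U_n=\pi_n-\sum_{k\in U}w_{nk}\ge0$. For $f:\mathbb R^d\to\mathbb R$, rearranging the terms gives

$$\Lambda_U(f):=\sum_{n\in U}\sum_jw_{jn}\big(f(u_j)-f(u_n)\big)=\sum_{\partial U}w_{jn}f(u_j)-\sum_{n\in U}o_n^Uf(u_n). \tag{2.3}$$

In particular $\sum_{n\in U}o_n^U=m(U)$. Note also that $o^U_l=\pi_l\ge1$ for $l=\max U$. The quantity $\Lambda_U(f)$ is additive in $U$, and for convex $f$ Jensen's inequality gives

$$\Lambda_{\{n\}}(f)\ge\pi_n\big(f(y_n)-f(u_n)\big). \tag{2.4}$$

An *interval* is a set of consecutive elements of $T$. A *tail* of an interval is a final segment of it, possibly empty. An edge $(j,n)$ *passes over* a nonempty interval $Q$ if $n>\max Q$ and either $j\notin T$ or $j<\min Q$.

We first collect some elementary facts.

**Lemma 2.2.** *Let $T$ be a network and let $\emptyset\ne U\subset T$.*

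(i) *We have $m(U)\ge1$, $\rho(U)\le(1+m(U))\rho(T)$, and $|g_n|\le\rho(U)$ for $n\in U$. If $f$ is $1$-Lipschitz, then $|\Lambda_U(f)|\le F(U)+m(U)D(U)$.*

(ii) *If $f\ge0$ is convex and $f(u_n)\le f(y_n)+b_n$ for $n\in U$, with $b_n\ge0$, then*

$$\max_{n\in U}f(u_n)\le\sum_{\partial U}w_{jn}f(u_j)+\sum_{n\in U}\pi_nb_n. \tag{2.5}$$

(iii) *The edges passing over a nonempty interval $Q$ have total weight at most $m(T)-m(Q)$. In particular, $m(Q)\le m(T)$ and $\pi_n\le m(T)$.*

(iv) *There is a point $x\in\{u_n:n\in U\}$, called a lowest point of $U$, such that*

$$(g_n,u_n-x)\ge0,\qquad |u_n-x|\le|y_n-x|\qquad(n\in U). \tag{2.6}$$

*Proof.* (i) The first claim follows from $o^U_{\max U}\ge1$. An edge of $\partial U$ either belongs to $\partial T$ or has length at most $D(T)$, which gives the second. The third follows from $|g_n|\le\pi_n^{-1}\sum_jw_{jn}|u_j-u_n|$. For the last, replace $f(u_j)$ by $f(u_n)$ on the right of (2.3). The error is at most $F(U)$. What remains is the difference of two sums of values of $f$ on $\{u_n:n\in U\}$, each with total weight $m(U)$.

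(ii) For $l\in U$, apply (2.3) and (2.4) to $U'=\{n\in U:n\le l\}$, and use $\partial U'\subset\partial U$ and $o_l^{U'}\ge1$.

(iii) Let $T^-$ be the part of $T$ before $Q$. Then $\partial(T\setminus T^-)$ is the disjoint union of $\partial Q$ and the edges passing over $Q$. Its edges that start outside $T$ have weight $m(T)-m(T^-)$. Those that start in $T^-$ have weight at most $\sum_{n\in T^-}o_n^{T^-}=m(T^-)$. Finally, $\pi_n=m(\{n\})$.

(iv) Take $x=u_l$, where $S_l$ is the smallest of the sets $S_n$, $n\in U$. Then $x$ belongs to all these sets, and (2.6) follows from $u_n=P_{S_n}y_n$. □

The next lemma cuts a network into a bounded number of simpler pieces.

**Lemma 2.3.** *Let $M\ge1$ and $\delta>0$. There is $N=N(d,M,\delta)$ such that every network $T$ with $m(T)\le M$ is a disjoint union of at most $N$ intervals $Q$, each of which satisfies one of the following:*

(a) *$Q$ has one element;*

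(b) *$\rho(Q)\le\delta\rho(T)$;*

(c) *$Q$ is a disjoint union of two sets, each of mass at most $m(T)-\frac12$.*

*Proof.* If $\rho(T)=0$, take $Q=T$. Otherwise, translate and rescale so that $\rho(T)=1$ and $|u_n|\le1$ for $n\in T$. Put $\eta=\delta/(25M^2)$.

For an initial segment $U$ of $T$ we have $0\le F(U)\le1$. By (2.3),

$$\Lambda_U(f)=\sum_{\partial U}w_{jn}\big(f(u_j)-f(u_n)\big)+\int f\,d\nu_U,$$

where $\nu_U$ is a signed measure on the closed unit ball, with $\int d\nu_U=0$ and total variation at most $2M$. By the Arzelà–Ascoli theorem, the set of such measures is totally bounded for the norm $\|\nu\|=\sup\{\int f\,d\nu:f\text{ is }1\text{-Lipschitz}\}$. Hence the initial segments can be sorted into at most $N_0(d,M,\delta)$ classes, within each of which

$$|F(U)-F(U')|+\|\nu_U-\nu_{U'}\|\le\eta/4 .$$

If $U\subset U'$ are in the same class, then $\partial U\subset\partial U'$, and the interval $Q=U'\setminus U$ satisfies

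$$\Lambda_Q(f)\le\eta/4\quad\text{for every $1$-Lipschitz }f. \tag{2.7}$$

Start from the empty segment, pass to the longest segment in its class, add the next element of $T$, and repeat until $T$ is exhausted. No class is used twice. This divides $T$ into at most $2N_0$ intervals, each of which has one element or satisfies (2.7). We show that (2.7) implies (b) or (c).

Let $x$ be a lowest point of $Q$. Put $s_j=|u_j-x|$ and $f_t(v)=(|v-x|-t)_+$ for $t\in\mathbb R$. By (2.4), (2.6) and (2.7),

$$0\le\Lambda_U(f_t)\le\eta/4\qquad(U\subset Q,\ t\in\mathbb R). \tag{2.8}$$

Fix $l\in Q$. Take $t=s_l$, $U=\{n\in Q:n\le l\}$ and $f=f_{t-\eta}-2f_t+f_{t+\eta}$. Then $f(u_j)=(\eta-|s_j-s_l|)_+$, so (2.8) and (2.3) give

$$-\eta/2\le\Lambda_U(f)\le\sum_{\partial Q}w_{jn}f(u_j)-\eta .$$

Thus the edges of $\partial Q$ with $|s_j-s_l|<\eta$ have total weight at least $1/2$. Since $m(Q)\le M$, at most $2M$ of the values $s_l$, $l\in Q$, can be pairwise at least $2\eta$ apart. List the values $s_l$ in increasing order. The first is $0$.

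Suppose that all gaps between consecutive values are less than $\eta$. If some value were at least $6M\eta$, each interval $[3i\eta,3i\eta+\eta)$ with $0\le i\le\lfloor2M\rfloor$ would contain a value, which is impossible. Hence all values are less than $6M\eta$, and $D(Q)\le12M\eta$. By (2.3),

$$F(Q)\le\sum_{\partial Q}w_{jn}(s_j+s_n)\le\Lambda_Q(f_0)+12M^2\eta .$$

Therefore $\rho(Q)\le25M^2\eta=\delta$, which is (b).

Otherwise there are a number $t$ and a partition of $Q$ into nonempty sets $U,U'$ with $s_n\le t$ on $U$ and $s_n\ge t+\eta$ on $U'$. We have

$$\Lambda_U(f_t)\ge\eta\sum_{j\in U',\,n\in U}w_{jn},$$

and, by the identity $z_+=z+(-z)_+$,

$$\Lambda_{U'}(f_{t+\eta})=\Lambda_{U'}(f_0)+\sum_{n\in U'}\sum_jw_{jn}(t+\eta-s_j)_+\ge\eta\sum_{j\in U,\,n\in U'}w_{jn}.$$

By (2.8), the edges between $U$ and $U'$ have total weight at most $1/2$. Thus $m(U)+m(U')\le m(Q)+\frac12\le m(T)+\frac12$. Both masses are at least $1$, and (c) follows. □

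We can now prove the geometric estimate. Its constant does not depend on the number of elements of the network.

**Theorem 2.4.** *For every $d$ and every $M\ge1$ there is a constant $C_0(d,M)$ such that $G(T)\le C_0(d,M)\rho(T)$ for all networks in $\mathbb R^d$ with $m(T)\le M$.*

*Proof.* Put

$$\varepsilon=\frac1{80M^2},\qquad\sigma=16M\varepsilon,\qquad\Delta=\frac{\varepsilon^2}{240}.$$

For $\mu\le M$ and $0\le k\le d$, let $\mathcal P(\mu,k)$ be the statement that there is a constant $C$ such that

$$G(T)\le C\big(\rho(T)+G_V(T)\big)\quad\text{whenever }m(T)\le\mu\text{ and }\dim V=k. \tag{2.9}$$

The statement $\mathcal P(\mu,d)$ is trivial. So is $\mathcal P(\mu,0)$ for $\mu<1$, since $T$ is then empty. We want $\mathcal P(M,0)$. It therefore suffices to show, for $k<d$, that $\mathcal P(\mu-\Delta,0)$ and $\mathcal P(\mu,k+1)$ together imply $\mathcal P(\mu,k)$. Assume that both hold with a constant $C_1\ge1$. The constants $B,B'$ below depend only on $d$, $M$ and $C_1$.

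Let $m(T)\le\mu$ and $\dim V=k$. Call a nonempty interval *heavy* if its mass exceeds $\mu-\Delta$. By Lemma 2.2(iii), the edges passing over a heavy interval have total weight less than $\Delta$. For an interval $I$, put

$$\beta(I)=G_V(I)+\sum_{j\notin T,\,n\in I}w_{jn}|u_j-u_n|,\qquad
e(I)=\max_{\substack{Q\subset I\\ Q\text{ heavy}}}\ \sum_{\substack{j\in T,\ j<\min Q\\ n\in I,\ n>\max Q}}w_{jn}|u_j-u_n|,$$

with $e(I)=0$ if $I$ contains no heavy interval. The function $\beta$ is additive, $\beta(T)=G_V(T)+F(T)$, and $e$ is nondecreasing under inclusion.

*Step 1. If $I\neq\emptyset$ and $\beta(I)+e(I)\le\varepsilon\rho(I)$, then $I$ has a proper tail $I'$, empty or heavy, such that $\rho(I')\le\rho(I)/2$ and $G(I\setminus I')\le B\rho(I)$.*

Put $r=\rho(I)$. If $r=0$, take $I'=\emptyset$. Otherwise apply Lemma 2.3 to $I$ with $\delta=\varepsilon/(MC_1)$. Let $Q_1,\dots,Q_q$, in increasing order, be the pieces that are heavy and satisfy $\rho(Q_i)\le\delta r$. Every other piece has one element or is a union of at most two sets of mass at most $\mu-\Delta$. By $\mathcal P(\mu-\Delta,0)$ and Lemma 2.2(i), each of these other pieces contributes at most $2C_1(1+M)r$ to $G(I)$. If $q=0$, take $I'=\emptyset$.

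Suppose $q\ge1$. Let $R_i$ be the tail of $I$ that begins with $Q_i$, and choose $z_i\in\{u_n:n\in Q_i\}$. An edge of $\partial R_i$ either belongs to $\partial Q_i$ or passes over $Q_i$. Those of the second kind have total weight less than $\Delta$ and total cost at most $\beta(I)+e(I)\le\varepsilon r$. Hence

$$F(R_i)\le2\varepsilon r,\qquad\sum_{\partial R_i}w_{jn}|u_j-z_i|\le M\delta r+\varepsilon r+\Delta r\le3\varepsilon r. \tag{2.10}$$

Let $x$ be a lowest point of $R_1$. Apply (2.5) on $R_1$ to $f(v)=|P_V(v-z_1)|$, with $b_n=|P_Vg_n|$. It gives $f(u_n)\le3\varepsilon r+M\varepsilon r\le\sigma r/4$ for $n\in R_1$. Therefore

$$|P_V(z_i-x)|\le\sigma r/2\qquad(1\le i\le q).$$

If $|z_i-x|>\sigma r$ for all $i$, take $I'=\emptyset$. Otherwise take $I'=R_i$ for the first $i$ with $|z_i-x|\le\sigma r$. This tail is heavy, because $\partial Q_i\subset\partial R_i$. By (2.5), (2.6) and (2.10), we have $|u_n-x|\le3\varepsilon r+M\sigma r$ on $R_i$. Thus

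$$\rho(I')\le2(3\varepsilon+M\sigma)r+2\varepsilon r\le40M^2\varepsilon r=r/2 .$$

It remains to bound $G(Q_i)$ when $|z_i-x|>\sigma r$. By (2.6) and the Cauchy–Schwarz inequality,

$$0\le(g_n,u_n-x)\le r\big(|y_n-x|-|u_n-x|\big)\qquad(n\in Q_i).$$

So (2.4) and Lemma 2.2(i) give

$$\sum_{n\in Q_i}(g_n,u_n-x)\le r\,\Lambda_{Q_i}(|\cdot-x|)\le M\delta r^2\le r^2 .$$

Let $v$ be the component of $z_i-x$ orthogonal to $V$. Then $|v|\ge\sigma r/2$, and for $n\in Q_i$,

$$|(g_n,v)|\le(g_n,u_n-x)+\delta r|g_n|+\frac{\sigma r}2|P_Vg_n| .$$

The subspace $W=V\oplus\mathbb Rv$ therefore satisfies

$$G_W(Q_i)\le2G_V(Q_i)+\frac{2r}\sigma+\frac{2\delta}\sigma G(Q_i).$$

Since $2C_1\delta/\sigma\le1/2$, the statement $\mathcal P(\mu,k+1)$ yields $G(Q_i)\le2C_1(\delta+2\varepsilon+2/\sigma)r$. There are at most $N(d,M,\delta)$ pieces, so Step 1 is proved.

*Step 2. Decomposition of the network.*

Fix a network of mass at most $\mu$. Let $C^*$ be the least nonnegative constant for which the inequality in (2.9) holds, with the given $V$, on all its intervals. It is finite by Lemma 2.2(i). Let $T$ be any one of these intervals, regarded as a network, and define $\beta$ and $e$ relative to $T$.

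Call an interval $I$ *steep* if it is heavy and $\beta(I)>\varepsilon\rho(I)/2$. Remove the shortest steep tail of $T$, then the shortest steep tail of the remainder, and so on. In increasing order, we obtain

$$T=I_0\cup I_1\cup\dots\cup I_s .$$

Here $I_0$ may be empty and has no steep tail. Each $I_i$ with $i\ge1$ is steep and has no proper steep tail. Put $r_0=\rho(T)\ge\rho(I_0)$, and $r_i=\rho(I_i)$ for $i\ge1$. Then

$$\sum_ir_i\le\rho(T)+\frac2\varepsilon\beta(T)\le\frac3\varepsilon\big(\rho(T)+G_V(T)\big). \tag{2.11}$$

We claim that

$$G(I_i)\le B'r_i+\frac{4C^*}\varepsilon e(I_i). \tag{2.12}$$

The first element of $I_i$ contributes at most $r_i$. Removing it leaves an interval $I$ with no steep tail and with $\rho(I)\le(1+M)r_i$. If $I$ is not heavy, then $G(I)\le C_1\rho(I)$.

If $I$ is heavy, apply Step 1 repeatedly, starting with $I$, as long as the current tail $I'$ is nonempty and $e(I_i)\le\varepsilon\rho(I')/2$. This is allowed because $I'$ is heavy and not steep. The discarded parts contribute at most $2B\rho(I)$ in total. If the process stops at a nonempty tail $I'$, then $G_V(I')\le\rho(I')<2e(I_i)/\varepsilon$, and so $G(I')\le4C^*e(I_i)/\varepsilon$. This proves (2.12).

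*Step 3. The sum of the terms $e(I_i)$.*

Let $i\ge2$. The edges of $\partial I_i$ that do not start in $I_{i-1}$ pass over that heavy interval. Hence the edges from $I_{i-1}$ to $I_i$ have total weight at least $1-\Delta\ge1/2$, and one of them has length at most $2F(I_i)$. It follows that

$$|u_j-u_n|\le2(r_p+\dots+r_i)\qquad(j\in I_p,\ n\in I_i,\ p\le i).$$

For $p=0$ this holds simply because $D(T)\le r_0$.

The edges counted in $e(I_i)$ have total weight less than $\Delta$. Thus those with $p\ge i-1$ contribute at most $4\Delta\sum_lr_l$ to $\sum_ie(I_i)$.

Now consider all edges with $p\le i-2$, and fix $l$. If $p\le l\le i$, such an edge passes over one of $I_{l-1},I_l,I_{l+1}$ whose index lies strictly between $p$ and $i$. That interval is heavy. So for each $l$ these edges have total weight at most $3\Delta$, and the edges with $p\le i-2$ contribute at most $6\Delta\sum_lr_l$. Therefore

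$$\sum_ie(I_i)\le10\Delta\sum_ir_i. \tag{2.13}$$

Combining (2.11)–(2.13), we get

$$G(T)\le\Big(\frac{3B'}\varepsilon+\frac{120\Delta}{\varepsilon^2}C^*\Big)\big(\rho(T)+G_V(T)\big).$$

Since $T$ was an arbitrary interval, $C^*\le3B'/\varepsilon+C^*/2$. Thus $C^*\le6B'/\varepsilon$, which proves $\mathcal P(\mu,k)$. □

We return to (1.4). The following theorem decides when the squares in (1.3) can be removed. Without memory we have $K=1$, and part (a) is the length estimate of [8].

**Theorem 2.5.** *Property* (S) *holds if and only if $K<\infty$. More precisely:*

(a) *If $K\le M<\infty$, then every solution of (1.4) satisfies*

$$\sum_{n=1}^N\lambda_n|Au_n|\le C(d,M)\operatorname{diam}\{u_{-1},\dots,u_N\}\qquad(N\ge1), \tag{2.14}$$

*where $C(d,M)$ depends only on $d$ and $M$. If $p\in A^{-1}(0)$, the diameter is at most $2\max\{|u_{-1}-p|,|u_0-p|\}$.*

(b) *If $K=\infty$, then for $\varphi(x)=x^2/2$ on $\mathbb R$ there are steps with $\sum\lambda_n=\infty$ and a bounded solution of infinite length with $\sum\lambda_n|Au_n|=\infty$.*

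*Proof.* (a) Consider the linear program of maximizing $t_1+\dots+t_N$ subject to $t_k\ge0$ and $\sum_k\Gamma_{nk}t_k\le1$ for $n\le N$. By (1.5), a feasible vector extended by zeros is admissible, so the optimal value is at most $M$. By duality there are $o_1,\dots,o_N\ge0$ such that

$$\sum_no_n\le M,\qquad\pi_k:=\sum_no_n\Gamma_{nk}\ge1\quad(1\le k\le N).$$

The definition of $\Gamma$ gives $\pi_k=o_k+\sum_{n\le N}\pi_na_{nk}$.

Put $T=\{1,\dots,N\}$, $w_{jn}=\pi_na_{nj}$ and $S_n=\{v:\varphi(v)\le\varphi(u_n)\}$. For $v\in S_n$,

$$(y_n-u_n,v-u_n)\le\lambda_n\big(\varphi(v)-\varphi(u_n)\big)\le0,$$

so $u_n=P_{S_n}y_n$. Thus $T$ is a network of mass $\sum o_n\le M$, with $g_n=\lambda_nAu_n$. Theorem 2.4 gives (2.14) with $C=(1+M)C_0$. The last assertion follows by induction from $|u_n-p|\le|y_n-p|$.

(b) For $\varphi(x)=x^2/2$, any positive sequence with $y_n>u_n$ solves (1.4) with the steps $\lambda_n=(y_n-u_n)/u_n$.

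Choose admissible sequences $t^{(i)}$ with sums at least $2^i$, and put $t_n=2^{-n}+\sum_{i\ge1}2^{-i}t_n^{(i)}$. This sequence is positive, its sum is infinite, and its response is at most $2$. Now choose $t_n'\in\{t_n/2,t_n\}$ successively so that the response $\xi'$ satisfies $|\xi'_n-\xi'_{n-1}|\ge t_n/4$. This is possible because the two candidates for $\xi_n'$ differ by $t_n/2$. Then $u_n=3-\xi_n'$ lies in $[1,3]$ and has infinite length. It is a solution with $\lambda_nAu_n=t_n'$ and $\lambda_n\ge t_n/6$. □

Next we characterize finite length.

**Theorem 2.6.** *Property* (F) *holds if and only if $K<\infty$ and $L<\infty$. More precisely:*

(a) *If $K,L<\infty$, then every bounded solution of (1.4) satisfies*

$$\sum_{n\ge1}|u_n-u_{n-1}|\le L\big(K+C(d,K)\big)\operatorname{diam}\{u_n:n\ge-1\}. \tag{2.15}$$

*If also $\sum\lambda_n=\infty$, its limit belongs to $A^{-1}(0)$.*

(b) *Otherwise, for $\varphi(x)=x^2/2$ on $\mathbb R$ there are steps with $\sum\lambda_n=\infty$ and a bounded solution of infinite length.*

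*Proof.* Fix $k\ge-1$. The response to the sequence $\{a_{nk}\}_{n\geq1}$ vanishes at $k$, so it satisfies $\xi_n=a_{nk}+\sum_{j\ne k}a_{nj}\xi_j\le1$ by induction. Hence

$$\sum_na_{nk}\le K. \tag{2.16}$$

(a) By (1.4),

$$u_n-u_0=\sum_k\Gamma_{nk}\big(a_{k,-1}(u_{-1}-u_0)-\lambda_kAu_k\big).$$

Taking differences in $n$ and using (2.14) and (2.16), we get (2.15). If $\sum\lambda_n=\infty$, then (2.14) gives $\liminf|Au_n|=0$. Since the graph of $A$ is closed, the limit is a zero of $A$.

(b) By Theorem 2.5(b), we may assume $K<\infty$ and $L=\infty$. For $n\ne k$ we have $\Gamma_{nk}=\sum_{l>k}\Gamma_{nl}a_{lk}$, so $L_k\le2+K\sup_{l>k}L_l$. Consequently $\sup_{k>N}L_k=\infty$ for every $N$.

By the uniform boundedness principle, for each $N$ there is $t\in\ell^1$, supported on $\{k>N\}$, whose response $\xi$ has infinite length. Writing $t$ as a difference of two summable sequences that are positive on $\{k>N\}$ and zero elsewhere, we may assume $t_k>0$ for all $k>N$. The response is bounded because $0\le\Gamma_{nk}\le1$.

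Take $u_{-1}=u_0=1$, and suppose that $\lambda_1,\dots,\lambda_N$ have been chosen. Continue the positive numbers $u_{-1},\dots,u_N$ to a sequence $\bar u$ by setting $\bar u_n=\sum_ja_{nj}\bar u_j$ for $n>N$. Then $\inf\bar u_n>0$. For all small $s>0$, the sequence $\bar u-s\xi$ is positive and solves (1.4) for a suitable continuation of the steps. It has finite length for at most one value of $s$.

We can therefore add finitely many steps that increase the length by at least $1$, and then one step equal to $1$. Repeating this gives the required solution. It is bounded because $0\in A^{-1}(0)$. □

To apply these theorems we use the following test.

**Lemma 2.7.** *If $q_k=\lim_n\Gamma_{nk}$ exists for every $k$, then $K<\infty$ if and only if $\liminf q_k>0$.*

*Proof.* An admissible sequence satisfies $t_k\le1$ and, by Fatou's lemma, $\sum q_kt_k\le1$. So if $q_k\ge c>0$ for $k>k_0$, then $K\le k_0+1/c$.

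If $\liminf q_k=0$, choose $k_1<k_2<\cdots$ such that $\Gamma_{nk_i}\le2^{-i}$ for all $n\ge k_{i+1}$. The sequence equal to $1/2$ at each $k_i$ and to zero elsewhere is admissible, so $K=\infty$. □

We now answer the two questions for the discrete oscillator.

**Theorem 2.8.** *Consider (1.2) with arbitrary $\alpha_n\in[0,1]$. When $\sum(1-\alpha_n)=\infty$, put*

$$q_k=1-\alpha_k+\alpha_k\alpha_{k+1}-\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots .$$

(a) *If $\sum(1-\alpha_n)<\infty$, then* (S) *holds. Otherwise* (S) *holds if and only if $\liminf q_k>0$.*

(b) *Property* (F) *holds if and only if*

$$\sup_k\,(1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots)<\infty\quad\text{and}\quad\liminf_kq_k>0. \tag{2.17}$$

*In particular, it holds whenever $\limsup\alpha_n<1$.*

(c) *If $\{\alpha_n\}$ is monotone and $p\in A^{-1}(0)$, then*

$$\sum_{n\ge1}\lambda_n|Au_n|\le2C(d,2)\max\{|u_{-1}-p|,|u_0-p|\}. \tag{2.18}$$

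*Proof.* For $n\ge k$ we have $\Gamma_{n+1,k}-\Gamma_{nk}=-\alpha_n(\Gamma_{nk}-\Gamma_{n-1,k})$. Hence

$$\Gamma_{nk}-\Gamma_{n-1,k}=(-1)^{n-k}\alpha_k\cdots\alpha_{n-1}.$$

Thus $L$ is the supremum in (2.17), and $L<\infty$ forces $\sum(1-\alpha_n)=\infty$. When $\sum(1-\alpha_n)=\infty$, the products decrease to zero and $\Gamma_{nk}\to q_k$. Lemma 2.7 and Theorems 2.5 and 2.6 now give the equivalences in (a) and (b). The last claim of (b) follows from $q_k\ge1-\alpha_k$.

If $t$ is admissible, summation by parts in (1.5) gives

$$\sum_{n=1}^{N+1}t_n=\xi_{N+1}+\alpha_N\xi_N+\sum_{n=1}^{N-1}(\alpha_n-\alpha_{n+1})\xi_n,\qquad0\le\xi_n\le1 .$$

So $K<\infty$ whenever $\{\alpha_n\}$ has bounded variation, which covers the case $\sum(1-\alpha_n)<\infty$. For monotone $\{\alpha_n\}$ the right side is at most $2$, and (2.18) follows from (2.14). □

*Remark 2.9.* Under the assumptions of [1, Theorem 2.7], solutions in $\mathbb R^d$ therefore have finite length, and (2.18) holds with a constant depending only on $d$. Property (F) also holds for every bounded sequence of time steps $h_n\ge2/\gamma$. Neither condition in (2.17) implies the other. For $\alpha_n=n/(n+1)$ we have $K\le2$ and $L=\infty$, so (S) holds and (F) fails. If $\alpha_n$ alternates between $1$ and $0$, then $L=2$ and $\liminf q_k=0$, so both fail.

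For stationary memory of unlimited depth, the criterion is that the mean delay be finite.

**Theorem 2.10.** *Let $c_i\ge0$, $\sum_{i\ge1}c_i=1$ and $\gcd\{i:c_i>0\}=1$. Consider*

$$u_n=J_{\lambda_n}\Big(\sum_{i\ge1}c_iu_{n-i}\Big),\qquad u_j=u_0\ \text{ for }j<0 .$$

*Then each of* (S) *and* (F) *is equivalent to $\sum ic_i<\infty$.*

*Proof.* Here $\Gamma_{nk}=v_{n-k}$, where $\sum_{n\ge0}v_nz^n=(1-\sum c_iz^i)^{-1}$ and $v_n=0$ for $n<0$. The renewal theorem [16] states that $v_n\to1/\sum ic_i$, with $1/\infty=0$. By Lemma 2.7, $K<\infty$ if and only if $\sum ic_i<\infty$.

In that case, the function

$$\Phi(z)=\frac{1-\sum c_iz^i}{1-z}=\sum_{n\ge0}\Big(\sum_{i>n}c_i\Big)z^n$$

has summable coefficients and no zero in the closed unit disc. By Wiener's lemma, $1/\Phi(z)=\sum(v_n-v_{n-1})z^n$ also has summable coefficients. Hence $L<\infty$. Theorems 2.5 and 2.6 complete the proof, since their counterexamples have $u_{-1}=u_0$. □

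*Remark 2.11.* Neither finite dimension nor the assumption $A=\partial\varphi$ can be dropped, even when $\alpha_n=0$.

In $\ell^2$, take $Ae_i=4^{-i}e_i$, $u_0=\sum e_i/i$ and $\lambda_n=1$. Then $|Au_n|\ge4^{-i}/(3i)$ for $4^{i-1}<n\le4^i$, so the length is infinite.

In the plane, let $A$ be the rotation by a right angle, which is maximal monotone, and take $\lambda_n=n^{-1/2}$ and $u_0\ne0$. Then $|u_n|=|u_0|/\sqrt{n+1}\to0$, while the length is $|u_0|\sum(n(n+1))^{-1/2}=\infty$.

The constants produced by Theorem 2.4 are very large, and we have not determined their true order. The proof also uses $a_{nj}\ge0$, so it does not cover extrapolation.
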